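# Random Refunds and the Value of Stochastic Returns with Flexible Consumer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer with no initial private information can learn about his valuation, before or after purchase, at the same cost proportional to mutual information. The valuation has an arbitrary bounded distribution. We show that every finite menu of lotteries, and hence every stochastic return policy, is weakly dominated by a mechanism with deterministic returns whose refund is drawn at random just after purchase. Such mechanisms are optimal among all randomized menus under which the buyer is willing to purchase before learning. Within this class, a single price with either no returns or free returns earns at least half of the optimal revenue, and one half is sharp. For smooth distributions on $[0,1]$ and small learning costs, a single price is exactly optimal if the elasticity of the distribution function has a positive derivative, and is beaten by a stochastic return policy if the derivative is negative.

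## 1 Introduction

A customer who asks for a refund is sometimes told to keep the product. By committing to do this with some probability, a seller changes the stakes of the customer's decision, and therefore how carefully he examines what he has bought. Lyu (2024) calls such a rule a *stochastic return policy*. She shows that it is never needed when the buyer has two possible valuations and learns from Poisson news. The seller either deters learning with a low final-sale price or offers free returns at a high price.

This raises a broader question. For a buyer who knows his valuation, a single price is optimal whatever the distribution of valuations (Myerson, 1981; Riley and Zeckhauser, 1983). What remains of that theorem when the mechanism determines what the buyer knows?

We answer this question for the standard model of flexible learning, in which the cost of information is proportional to mutual information (Sims, 2003). As in Lyu's main model, the (male) buyer starts with the same belief as the (female) seller, and learning is equally costly before and after purchase. We allow any bounded distribution of valuations and any seller cost. The seller may offer a finite menu of lotteries. She may also draw the menu at random after purchase, provided the buyer remains willing to purchase before he learns.

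Our main result (Theorem 1) identifies an optimal mechanism in this class. The seller draws a refund just after purchase and announces it. The buyer then learns, and either keeps the product or returns it for that refund. Any mechanism in the class can be replaced by one of this form with the same allocation at every valuation and the same buyer payoff. The replacement wastes weakly less on learning, and the seller collects the saving.

Our second result (Theorem 2) measures what the seller loses by not randomizing at all. The better of learning deterrence and free returns always earns at least half of the optimal revenue. The constant cannot be improved: with three valuations, one stochastic return policy can nearly double revenue.

Our third result (Theorem 3) shows that both exact optimality and its failure occur for ordinary distributions. For example, suppose the density on $[0,1]$ is linear and positive, and learning is sufficiently cheap. A single price is optimal if the density slopes upward, and a stochastic return policy beats it if the density slopes downward.

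**Related literature.** Courty and Li (2000) study refunds as a screening device, Matthews and Persico (2007) as a response to information acquisition, and Hinnosaar and Kawai (2020) as a hedge against an unknown information structure. Stochastic return policies, and the comparison between learning deterrence and free returns, come from Lyu (2024). Our learning technology differs from hers, so our theorems neither contain nor contradict hers.

The closest work on our technology is Mensch (2022), who reduces the sale of an indivisible good under posterior-separable costs to a persuasion problem along an optimally chosen contour of beliefs. Mensch, Ravid and Thereze (2026) study quality screening with costs that depend on posterior means, and obtain small menus when costs are steep. Boyacı and Akçay (2018) study pricing to an inattentive buyer. Li (2021) obtains an approximation guarantee for pricing when the product is itself information. To our knowledge, neither the dominance theorem nor a distribution-free revenue guarantee was previously known for the present problem.

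Our method extends the classical observation that a mechanism for an informed buyer is a lottery over prices. With learning, revenue equivalence fails, because two mechanisms with the same allocation can induce different information costs. We replace it by an inequality, derived from a convexity property of logit choice (Lemma 3). The function involved is an analogue of the Ronkin function, whose interpretation as a limit of determinants with positive expansions is familiar from dimer models (Kenyon, Okounkov and Sheffield, 2006). The mixing distribution comes from the exponential representation of complete Bernstein functions (Schilling, Song and Vondraček, 2012).

Section 2 sets up the model. Section 3 derives the optimal mechanism. Sections 4 and 5 compare it with a single price. Section 6 treats several buyers and shows that the participation requirement cannot be dropped for randomized menus.

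## 2 Model

The seller has one indivisible product. Both parties are risk neutral. The buyer's valuation $v$ has a nondegenerate distribution $F$ with bounded support, and his outside option is zero. We measure valuations and payments net of the seller's cost of the allocation. Thus $v$ may be negative, and revenue means profit.

At any stage the buyer can acquire any signal. Moving from belief $\mu$ to a random posterior $\mu'$ costs $\kappa\,\mathbb E\,\mathrm{KL}(\mu'\Vert\mu)$, where $\kappa>0$. By the chain rule, his total expected cost is $\kappa$ times the expected divergence of his final belief from $F$. We choose units so that $\kappa=1$ unless $\kappa$ is displayed.

A *menu* is a finite list of options $(x_j,t_j)$, where $x_j\in[0,1]$ is the probability of keeping the product and $t_j$ is the net payment. A *mechanism* is a probability distribution over menus, with a common bound on their sizes and payments. The buyer may learn, and then decides whether to purchase. If he does, a menu is drawn independently and disclosed. He may learn more, and then chooses one option. Ties are resolved in the seller's favor.

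**Definition 1.** A mechanism satisfies **IR** if purchasing with probability one, before any learning, is part of an optimal strategy for the buyer.

Every fixed menu containing $(0,0)$ satisfies IR, since the buyer can postpone walking away. So IR places no restriction on ordinary selling mechanisms. In particular, a price $t_b$ with a stochastic return policy $(x_r,t_r)$, as in Lyu (2024), is the menu $\{(0,0),(x_r,t_r),(1,t_b)\}$ with $0<x_r<1$ and $0\le t_r\le t_b$. Let $\Pi^*$ be the supremum of revenue over all IR mechanisms.

### 2.1 The buyer's learning problem

The first lemma is the logit characterization of Matějka and McKay (2015) and Caplin, Dean and Leahy (2019).

**Lemma 1.** *Suppose the buyer chooses among finitely many bounded payoffs $b_j(v)$. A strategy with unconditional choice probabilities $P_j$ is optimal if and only if*

$$P(j\mid v)=P_je^{b_j(v)-u(v)},\qquad u(v):=\log\sum_jP_je^{b_j(v)},\tag{1}$$

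$$\mathbb E\,e^{b_j(v)-u(v)}\le1\quad\text{for all }j,\text{ with equality if }P_j>0.\tag{2}$$

*The vector $P$ maximizes $\mathbb E\log\sum_jP_je^{b_j(v)}$, and the buyer's net payoff is $\mathbb E u(v)$.*

For a menu, $b_j(v)=x_jv-t_j$. We call $u$ the menu's *value function*. It is defined on all of $\mathbb R$, and $u'(v)$ is the probability that a buyer with valuation $v$ keeps the product. For a mechanism, let $\bar u$ be the average of the value functions of its menus.

The next lemma is in the spirit of the dynamic logit characterization of Steiner, Stewart and Matějka (2017).

**Lemma 2.** *A mechanism satisfies IR if and only if $\mathbb E e^{-\bar u(v)}\le1$.*

### 2.2 Implementable mechanisms

Write $\sigma(y)=1/(1+e^{-y})$ and $\operatorname{logit}=\sigma^{-1}$. For a *threshold* $\theta\in\mathbb R$, define

$$D(\theta)=\mathbb E\sigma(v-\theta),\qquad \pi(\theta)=\theta+\operatorname{logit}D(\theta),\qquad R(\theta)=\pi(\theta)D(\theta).$$

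By Lemma 1, a buyer offered the price $\pi(\theta)$ with free returns keeps the product with probability $\sigma(v-\theta)$. This strategy is unique, since the objective in Lemma 1 is then strictly concave. The value function is

$$w_\theta(v)=\log\big(1-D(\theta)+D(\theta)e^{v-\pi(\theta)}\big)=\log(1-D(\theta))+\log(1+e^{v-\theta}).\tag{3}$$

We have $\pi'=\operatorname{Var}(\sigma(v-\theta))/(D(1-D))>0$. The price rises from $\underline p=-\log\mathbb Ee^{-v}$ to $\overline p=\log\mathbb Ee^{v}$.

All these functions extend continuously to $\theta=\pm\infty$. The threshold $-\infty$ is *learning deterrence*: $\underline p$ is the highest price at which the buyer buys for sure, and returns need not be offered. The threshold $+\infty$ means no sale. For every $\theta\in[-\infty,\infty]$,

$$\mathbb Ee^{-w_\theta(v)}=1.\tag{4}$$

The best revenue from a single price is $R^*=\max_\theta R(\theta)\ge0$.

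Stochastic return policies have a similar description.

**Proposition 1.** *Fix $x\in(0,1)$ and $\theta\in\mathbb R$. Let $a(v)=\sigma((1-x)(v-\theta))$, $Q=\mathbb Ea(v)$, and*

$$t_r=-\log\frac{\mathbb E[(1-a(v))e^{-xv}]}{1-Q},\qquad t_b=t_r+(1-x)\theta+\operatorname{logit}Q.$$

*Under the menu $\{(0,0),(x,t_r),(1,t_b)\}$, it is optimal to choose $(1,t_b)$ with probability $a(v)$ and $(x,t_r)$ otherwise. Revenue is*

$$t_r+Q\,[(1-x)\theta+\operatorname{logit}Q].\tag{5}$$

*Proof.* With probabilities $(0,1-Q,Q)$, we have $e^{u(v)}=(1-Q)e^{xv-t_r}/(1-a(v))$. Substitution gives (1), and gives equality in (2) for all three options. ∎

**Definition 2.** A *random-refund mechanism* consists of a cancellation fee $t_c\in\mathbb R$ and a distribution $\eta$ on $[-\infty,\infty]$. After purchase, the seller draws and discloses $T\sim\eta$. The buyer pays $t_c$ if he returns the product and $t_c+\pi(T)$ if he keeps it.

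By risk neutrality, this is equivalent to the fixed price $t_c+\mathbb E\pi(T)$ with the random refund $\pi(T)$, where we allow a realized refund to exceed the price. The buyer's choice determines the allocation with certainty.

Put $w_\eta=\int w_\theta\,d\eta$. The mechanism has $\bar u=w_\eta-t_c$ and revenue $t_c+\int R\,d\eta$. By Lemma 2, the highest fee consistent with IR yields

$$\Pi(\eta)=\int R\,d\eta-\log\mathbb Ee^{-w_\eta(v)}.\tag{6}$$

## 3 The optimal refund mechanism

**Theorem 1.**

1. *For every IR mechanism there is an IR random-refund mechanism with the same allocation probability at every valuation, the same buyer payoff, and weakly higher revenue.*
2. *$\Pi^*=\max_\eta\Pi(\eta)$, which is a concave program. A distribution $\eta$ solves it if and only if it is concentrated on the maximizers of*
$$\psi(\theta)=R(\theta)+\mathbb E_G\,w_\theta(v),\qquad\text{where } dG\propto e^{-w_\eta}\,dF.\tag{7}$$

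The proof rests on a representation of logit choice by a single logistic shock. Fix a menu, keep only the options with $P_j>0$, and define, for complex $z$ and real $\theta,s$,

$$Z_s(z)=\sum_jP_je^{x_jz-(1-s)t_j},\qquad N(\theta,s)=\frac1{2\pi}\int_{-\pi}^{\pi}\log|Z_s(\theta+i\varphi)|\,d\varphi .$$

(Here and in Appendix B, $\pi$ is the usual constant.) Raising $s$ from $0$ to $1$ removes the payments. Let $\varepsilon$ be independent of $v$, with distribution function $\sigma$.

**Lemma 3.** *Suppose some $x_j$ lies in $(0,1)$. Then $N$ is smooth, and:*

1. *$0<N_\theta<1$;*
2. *$\log Z_s(y)=\mathbb E\,N(y+\varepsilon,s)$ for all real $y$ and $s$;*
3. *$N$ is jointly convex in $(\theta,s)$.*

Appendix B proves the lemma. The main point is part 3. We express $N$ as a limit of normalized log-determinants, and the restriction $x_j\in[0,1]$ makes every term in the expansion of those determinants nonnegative.

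*Proof of Theorem 1.* Consider one menu with value function $u$ and revenue $r=\sum_jP_jt_j$. We construct $(t_c,\eta)$ such that

$$u=w_\eta-t_c\qquad\text{and}\qquad r\le t_c+\int R\,d\eta.\tag{8}$$

Suppose first that all chosen options have $x_j\in\{0,1\}$. By (2), chosen options with the same allocation have the same payment. They therefore already amount to a fee and a single price, with threshold $\pm\infty$ if only one allocation is chosen. So (8) holds with a degenerate $\eta$. From now on we may apply Lemma 3.

*Step 1: matching the allocation.* The function $H(\theta)=N_\theta(\theta,0)$ is continuous and nondecreasing, with values in $[0,1]$. Let $T$ be independent of $(v,\varepsilon)$, with values in $[-\infty,\infty]$ and $\Pr(T\le\theta)=H(\theta)$ for real $\theta$. Let $\eta$ be its law. Since $u=\log Z_0$,

$$u'(y)=\mathbb EH(y+\varepsilon)=\Pr(T\le y+\varepsilon)=\mathbb E\sigma(y-T)=w_\eta'(y).$$

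Hence $u=w_\eta-t_c$ for a constant $t_c$.

*Step 2: surplus under random refunds.* Let $\Theta=v+\varepsilon$, so that $\Pr(\Theta\ge\theta)=D(\theta)$. Total surplus net of learning costs at threshold $\theta$ is $S(\theta)=\mathbb Ew_\theta(v)+R(\theta)$. From (3) and the definition of $\pi(\cdot)$,

$$\frac{d}{d\theta}\mathbb Ew_\theta(v)=-\frac{D'}{1-D}-D,\qquad R'=\pi D'+D+\frac{D'}{1-D}.$$

Thus $S'=\pi D'$. As $S(+\infty)=0$, we obtain

$$S(\theta)=\mathbb E[\pi(\Theta)\mathbf 1\{\Theta\ge\theta\}],\qquad \int S\,d\eta=\mathbb E[H(\Theta)\pi(\Theta)].\tag{9}$$

*Step 3: surplus under the menu.* The variable $D(\Theta)$ is uniform on $(0,1)$. Therefore

$$\varepsilon':=\Theta-\pi(\Theta)=-\operatorname{logit}D(\Theta)$$

has the same distribution as $\varepsilon$. Convexity of $N$ gives, pointwise,

$$N(\varepsilon',1)\ \ge\ N(\Theta,0)-H(\Theta)\pi(\Theta)+N_s(\Theta,0).$$

We take expectations using part 2 of Lemma 3:

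$$\mathbb EN(\varepsilon',1)=\log Z_1(0)=0,\qquad \mathbb EN(\Theta,0)=\mathbb Eu(v),$$

$$\mathbb EN_s(\Theta,0)=\mathbb E\,\partial_s\log Z_s(v)\big|_{s=0}=\mathbb E\sum_jP(j\mid v)t_j=r.$$

Differentiation under the expectation is valid because difference quotients of a convex function are monotone. Combining these identities with (9),

$$r+\mathbb Eu(v)\le\int S\,d\eta=\mathbb Ew_\eta(v)+\int R\,d\eta.$$

This proves (8).

For a general mechanism, apply the construction to each menu and average the resulting $t_c$ and $\eta$. The formulas are measurable in $(x_j,t_j,P_j)_j$, and the fees are bounded. The function $\bar u$ is unchanged. Hence so are the allocation $\bar u'$, the buyer's payoff $\mathbb E\bar u$, and, by Lemma 2, IR. This proves part 1.

It follows that $\Pi^*=\sup_\eta\Pi(\eta)$. The objective is weakly continuous on a compact set, and it is concave by Hölder's inequality. Its derivative at $\eta$ in the direction of $\eta'$ is $\int\psi\,d(\eta'-\eta)$. This proves part 2. ∎

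The two mechanisms in part 1 create the same gross gains from trade and leave the buyer the same payoff. The difference in revenue is therefore exactly the difference in information costs. Under a menu of lotteries, the buyer must locate his valuation relative to several options at once. Under an announced refund, he compares it with one number.

## 4 The value of randomization

**Theorem 2.** *For every nondegenerate bounded $F$ and every $\kappa>0$,*

$$R^*\le\Pi^*\le2R^*.$$

*Moreover:*

1. *If $v\ge0$, then $\Pi^*-R^*$ is at most the learning-deterrence revenue $-\kappa\log\mathbb Ee^{-v/\kappa}$.*
2. *If $R^*\ge e\kappa$, then $\Pi^*-R^*\le\kappa\log(1+R^*/\kappa)$.*
3. *For every $c<2$, there is a distribution on three nonnegative valuations for which one price with one stochastic return policy earns more than $cR^*$.*

The bound follows the two terms of (6). Sales at the announced prices earn at most $R^*$. The cancellation fee is limited by the buyer's ability to learn before purchase, and at an optimum it too can be taken to be at most $R^*$. Item 2 recovers the classical optimality of a single price as $\kappa\to0$.

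The example behind item 3 has a rare moderate valuation and a much rarer, very high valuation. Learning deterrence earns about the same as a high price aimed at the top valuation, and a single price cannot collect both amounts. A stochastic return policy can. A small probability of keeping the product supports a return transfer close to the deterrence revenue, while hardly reducing what the top valuation will pay to keep the product for sure.

## 5 When is a single price optimal?

Suppose the best single price has a finite threshold $\theta$. A buyer who returns the product holds the belief $dG=e^{-w_\theta}dF$. Call $dM\propto\sigma'(v-\theta)\,dF$ the distribution of *marginal* buyers.

**Proposition 2.** *Suppose $v\ge0$ and $R$ is maximized at a finite $\theta$. If $\mathbb E_Gv>D(\theta)\,\mathbb E_Mv$, then some stochastic return policy earns strictly more than $R^*$.*

The left side is what the seller gains by selling a small probability of ownership to those who return the product. She can charge their full expected valuation, because the stakes are too small to prompt further learning. The right side is the discount she must then give to those who keep it.

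When learning is cheap, the comparison depends on the elasticity $\mathcal E(v)=vf(v)/F(v)$, where $f$ is the density.

**Theorem 3.** *Let $F$ be a distribution on $[0,1]$ with a density that is positive and continuously differentiable on $(0,1)$.*

1. *If $\mathcal E'>0$ on $(0,1)$, then $\Pi^*=R^*$ for all sufficiently small $\kappa$.*
2. *If $\mathcal E'<0$ on $(0,1)$, then for all sufficiently small $\kappa$, some stochastic return policy earns strictly more than $R^*$.*

For $f(v)=1+b(2v-1)$ with $|b|<1$, we have $\mathcal E'(v)=b(1-b)/(1-b+bv)^2$. The uniform distribution thus separates the two cases.

## 6 Discussion

### 6.1 Several buyers

Suppose there is one product and several buyers, with independent bounded valuations and possibly different $\kappa_i$. Each can learn about his own valuation. In a *simultaneous auction*, each buyer learns privately and then submits one of finitely many bids, one of which guarantees no allocation and no payment. Under *sequential pricing*, buyers are approached in turn until the product is sold, and each learns when approached.

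**Corollary 1.** *There are buyer-specific prices such that sequential pricing, in any fixed order, earns at least one third of the revenue in any equilibrium of any simultaneous auction.*

The argument combines Theorem 2 with the threshold method of Samuel-Cahn (1984) and Chawla, Hartline, Malec and Sivan (2010). Feng, Hartline and Li (2020) develop general reductions of this kind.

*Proof.* Let $R_i^*(c)$ be the best single-price profit from buyer $i$ when the seller has an additional cost $c$. It is continuous, nonnegative and nonincreasing, so some $c\ge0$ satisfies $c=\sum_iR_i^*(c)$.

In an auction equilibrium, each buyer faces a finite menu of interim allocations and payments containing $(0,0)$. Theorem 2, applied to $v_i-c$, gives $\mathbb E[t_i-cx_i]\le2R_i^*(c)$. Since $\sum_i\mathbb Ex_i\le1$, revenue is at most $3c$.

Now offer each buyer a price attaining $R_i^*(c)$, and let $q$ be the probability of a sale. Every buyer is approached with probability at least $1-q$. Revenue is therefore at least $qc+(1-q)\sum_iR_i^*(c)=c$. ∎

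### 6.2 Remarks on the class of mechanisms

IR is automatic for fixed menus containing $(0,0)$, but it is a real restriction once the menu is random. Without it, the seller can make the buyer take two informative decisions, one on each side of the draw. Theorems 1 and 2 do not extend to such mechanisms.

**Proposition 3.** *If IR is dropped, the ratio of attainable revenue to $R^*$ is unbounded over distributions with two valuations.*

We leave open the optimal mechanism with several rounds of choice. We also make no claim about buyers with initial private information, or about learning that is cheaper after purchase.

## Appendix A

**Proof of Lemma 1.** By data processing, we may identify the signal with the choice. Its mutual information with $v$ is $\min_P\mathbb E\,\mathrm{KL}(P(\cdot\mid v)\Vert P)$, attained only at the unconditional probabilities. For fixed $P$, pointwise maximization of the payoff minus this divergence gives (1), with value $u(v)$. It remains to maximize the concave function $\mathbb Eu(v)$ over $P$. The Kuhn–Tucker conditions are (2). ∎

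**Proof of Lemma 2.** Purchasing at once yields $\mathbb E\bar u$. We use the Gibbs inequality

$$\mathbb E_\mu g-\mathrm{KL}(\mu\Vert F)\le\log\mathbb E_Fe^g.$$

Suppose $\mathbb Ee^{-\bar u}\le1$, and consider any strategy, with final belief $\mu$. If the buyer chooses $b_j$ from menu $m$, then (2) gives $\mathbb E_\mu b_j-\mathrm{KL}(\mu\Vert F)\le\mathbb E_\mu u_m$. If he does not purchase, then $-\mathrm{KL}(\mu\Vert F)\le\mathbb E_\mu\bar u$. The menu is independent of the valuation and the purchase decision jointly. Averaging therefore bounds his payoff by $\mathbb E\bar u$.

Suppose instead that $\mathbb Ee^{-\bar u}>1$. By Lemma 1 for the payoffs $\{0,\bar u\}$, some purchase decision $B\in\{0,1\}$ has $\mathbb E[B\bar u]-I(v;B)>\mathbb E\bar u$, where $I$ is mutual information. After purchase, let the buyer use rule (1) in each menu. Whatever his belief, this costs at most the expectation of $\mathrm{KL}(P(\cdot\mid v)\Vert P)$. Moreover,

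$$\sum_jP(j\mid v)b_j(v)-\mathrm{KL}(P(\cdot\mid v)\Vert P)=u_m(v).$$

So he earns at least $\mathbb E[B\bar u]-I(v;B)$, and IR fails. ∎

**Proof of Theorem 2.** A single price satisfies IR, so $R^*\le\Pi^*$. Set $\kappa=1$.

*Step 1: negative prices do not help.* Let $\theta_0=\inf\{\theta:\pi(\theta)\ge0\}$, with $\inf\emptyset=+\infty$. By (9), $\theta_0$ maximizes $S$. Given $T\sim\eta$, let $\eta'$ be the law of $\max(T,\theta_0)$. Put $g_\eta=\int(R(\theta)+w_\theta)\,d\eta$, so that $\Pi(\eta)=-\log\mathbb Ee^{-g_\eta}$.

Since $w_\theta'(v)=\sigma(v-\theta)$, both $g_{\eta'}$ and $g_\eta-g_{\eta'}$ are nondecreasing. Let $dG'\propto e^{-g_{\eta'}}dF$. Jensen's inequality and Chebyshev's association inequality give

$$\Pi(\eta)-\Pi(\eta')\le\mathbb E_{G'}[g_\eta-g_{\eta'}]\le\mathbb E_F[g_\eta-g_{\eta'}]=\int S\,d(\eta-\eta')\le0.$$

We may therefore assume that, $\eta$-almost surely, $\pi(\theta)\ge0$ or $\theta=+\infty$. For such $\theta$, (3) implies

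$$w_\theta(0)\le0,\qquad R(\theta)+w_\theta(v)\le\max(R^*,v).\tag{10}$$

Both are immediate at $\theta=+\infty$. Otherwise they follow from $w_\theta(v)\le(v-\pi(\theta))^+$ and $R(\theta)\le\min(R^*,\pi(\theta))$.

*Step 2: the factor two.* Write $y=e^v-1>-1$ and $q=\sigma(-\theta)$. Then $e^{w_\theta(v)-w_\theta(0)}=1+qy$. Concavity of the logarithm in (3) gives $w_\theta(0)\ge-R(\theta)$. Hence, by (4),

$$\mathbb E\frac1{1+qy}=e^{w_\theta(0)}\ge e^{-R^*}\qquad\text{for all }q\in[0,1].\tag{11}$$

Suppose $\eta$ has finitely many atoms, with masses $\eta_i$ and corresponding values $q_i$. We use the identity for Dirichlet means (see Cifarelli and Regazzini, 1990). Take independent gamma variables $\gamma_i$ with shapes $\eta_i$ and unit scale. Their sum is standard exponential and is independent of $\tilde q=\sum_iq_i\gamma_i/\sum_i\gamma_i\in[0,1]$. Computing $\mathbb E_\gamma\exp(-y\sum_iq_i\gamma_i)$ in two ways gives

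$$\prod_i(1+q_iy)^{-\eta_i}=\mathbb E_\gamma\frac1{1+\tilde qy}.$$

Averaging over $v$ and using (11), we obtain

$$\mathbb E\,e^{-(w_\eta(v)-w_\eta(0))}\ge e^{-R^*}.$$

By weak continuity this holds for every $\eta$. Together with (6) and (10), it gives

$$\Pi(\eta)\le\int R\,d\eta+w_\eta(0)+R^*\le2R^*.$$

*Step 3: items 1 and 2.* By (10),

$$\Pi^*\le-\log\mathbb Ee^{-\max(R^*,v)}.\tag{12}$$

If $v\ge0$, then $\max(R^*,v)\le R^*+v$, and item 1 follows.

For item 2, demand at the price $p=1+R^*$ is at most $q=R^*/(1+R^*)$. The concave objective in Lemma 1 thus has a nonpositive derivative at $q$. This is the first inequality in

$$1\le\mathbb E\frac1{1-q+qe^{v-p}}\le(1+R^*)\,\mathbb E\min(1,e^{R^*-v}).$$

The second follows by dropping either term of the denominator and using $R^*\ge e$. Now apply (12).

*Step 4: sharpness.* Fix $x\in(0,1)$ and $A>0$. Let $v=A$ with probability $\delta$, let $v=1/\delta$ with probability $\delta^2$, and let $v=0$ with probability $m=1-\delta-\delta^2$. We send $\delta\to0$.

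Consider a price $p>0$ with demand $D>0$, so that $p\le1/\delta$. Put $Z=1-D+De^{v-p}$. By (2), $\mathbb E[1-1/Z]\ge0$. Since $1-1/Z\le\min(1,Z-1)$,

$$mD(1-e^{-p})\le\delta\min(1,De^{A-p})+\delta^2.\tag{13}$$

We use $1-e^{-p}\ge p/(1+p)$. If $p\le\sqrt\delta$, then $pD\le(1+\sqrt\delta)(\delta+\delta^2)/m$. If $p>\sqrt\delta$, then $p/(1+p)\ge\sqrt\delta/2$, so for small $\delta$,

$$pD\le\frac{\delta^2(1+p)}{m-2\sqrt\delta\,e^A}\le\frac{\delta+\delta^2}{m-2\sqrt\delta\,e^A}.$$

Thus $R^*\le(1+o(1))\delta$.

Apply Proposition 1 with $\theta=\delta^{-1}-\delta^{-1/2}$. Then $a(1/\delta)\to1$, while $a(0)$ and $a(A)$ are exponentially small in $1/\delta$. Hence $Q\sim\delta^2$ and $t_b-t_r\sim(1-x)/\delta$. Also, $-\log z\ge1-z$ gives

$$t_r\ge\delta\,(1-a(A))(1-e^{-xA}).$$

Revenue is therefore at least $(2-x-e^{-xA}+o(1))\delta$. Choosing $A=x^{-2}$, then $x$ small, and then $\delta$ small proves item 3. ∎

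**Proof of Proposition 2.** Expression (5) is smooth in $x$ near zero and equals $R(\theta)$ at $x=0$. At that point,

$$\partial_xt_r=\mathbb E_Gv,\qquad\partial_xQ=-\mathbb E[(v-\theta)\sigma'(v-\theta)].$$

Let $K$ be the derivative of $Q\mapsto Q(\theta+\operatorname{logit}Q)$ at $Q=D(\theta)$. The condition $R'(\theta)=0$ says that $K\,\mathbb E\sigma'(v-\theta)=D(\theta)$. The derivative of (5) at $x=0$ is therefore

$$\mathbb E_Gv-\theta D(\theta)+K\,\partial_xQ=\mathbb E_Gv-D(\theta)\,\mathbb E_Mv>0.$$

For small $x>0$ we also have $0\le t_r\le t_b$, since $v\ge0$ and $\pi(\theta)>0$. ∎

**Proof of Theorem 3.** In original units, $D_\kappa(\theta)=\mathbb E\sigma((v-\theta)/\kappa)$, and the price is $\theta+\kappa\operatorname{logit}D_\kappa(\theta)$. It suffices to show that every sequence $\kappa\to0$ has a subsequence along which the conclusion eventually holds.

The buyer's payoff at price $p$ is convex in $p$, with slope equal to minus demand. It lies within $\kappa\log2$ of $\mathbb E(v-p)^+$, since he can learn whether $v>p$. Demand therefore converges to $1-F(p)$, and the convergence is uniform by monotonicity and continuity of $F$.

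Along a subsequence, optimal prices converge to a maximizer $p^*\in(0,1)$ of $\rho(p)=p(1-F(p))$. Their demands tend to $1-F(p^*)\in(0,1)$, so their thresholds $\theta_\kappa$ are eventually finite and tend to $p^*$. The return belief $G_\kappa$ converges in total variation to $F(\cdot\mid v<p^*)$. The marginal distribution $M_\kappa$ concentrates at $p^*$, because $f$ is continuous and positive there.

Define

$$\psi_0(\theta)=\rho(\theta)+\mathbb E[(v-\theta)^+\mid v<p^*].$$

The first-order condition for $p^*$ is $\mathcal E(p^*)=(1-F(p^*))/F(p^*)$. It gives

$$\psi_0'(\theta)=F(\theta)\,[\mathcal E(p^*)-\mathcal E(\theta)]\qquad\text{on }(0,p^*).\tag{14}$$

If $\mathcal E'<0$, then (14) yields

$$\mathbb E[v\mid v<p^*]=\psi_0(0)>\psi_0(p^*)=p^*(1-F(p^*)).$$

The two outer expressions are the limits of the two sides of the condition in Proposition 2. This proves item 2.

Now suppose $\mathcal E'>0$. Then $\rho'=F\cdot[(1-F)/F-\mathcal E]$ changes sign exactly once. So $\psi_0$ is constant below $0$, strictly increasing on $[0,p^*]$, strictly decreasing on $[p^*,1]$, and zero above $1$.

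For the point mass at $\theta_\kappa$, the function (7) is

$$\psi_\kappa(\theta)=\theta D_\kappa(\theta)-\kappa h(D_\kappa(\theta))+\kappa\,\mathbb E_{G_\kappa}\log(1+e^{(v-\theta)/\kappa}),$$

where $h$ is binary entropy. It converges to $\psi_0$ uniformly on $\mathbb R$. For the first term, this uses continuity of $F$ and the exponential tails of $\sigma$. The last term is within $\kappa\log2$ of $\mathbb E_{G_\kappa}(v-\theta)^+$, whose integrand has oscillation at most one on $[0,1]$. Consequently all maximizers of $\psi_\kappa$ on $[-\infty,\infty]$ approach $p^*$.

Near $p^*$, we have $D_\kappa'\to-f$ and $D_\kappa''\to-f'$ uniformly, and $D_\kappa$ stays away from $0$ and $1$. Also $dG_\kappa/dF\le1/(1-D_\kappa(\theta_\kappa))$. So the second derivative of the last term is at most $-D_\kappa'(\theta)/(1-D_\kappa(\theta_\kappa))$. Uniformly near $p^*$, then,

$$\psi_\kappa''(\theta)\le-2f(\theta)-\theta f'(\theta)+\frac{f(\theta)}{F(p^*)}+o(1).$$

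At $\theta=p^*$, the right side is $-F(p^*)\mathcal E'(p^*)+o(1)$. Thus $\psi_\kappa$ is eventually strictly concave on a fixed neighborhood of $p^*$.

Finally, $\theta_\kappa$ is a critical point of $\psi_\kappa$. It maximizes $R$, and differentiating (4) gives $\mathbb E_{G_\kappa}\partial_\theta w_\theta=0$ there. It is therefore the global maximizer of $\psi_\kappa$. By Theorem 1 the point mass at $\theta_\kappa$ is optimal, and by (4) and (6) it earns $R^*$. ∎

**Proof of Proposition 3.** Let $v=L$ with probability $\delta=e^{-L}$, and $v=0$ otherwise. We send $L\to\infty$. As in (13), a positive price with positive demand satisfies

$$(1-\delta)D(1-e^{-p})\le\min(\delta,De^{-p}).$$

For $\delta\le1/2$ this forces $p\le\log3$, and hence $R^*=O(\delta)$.

Define

$$g(v)=\tfrac12(v-L)+\tfrac12\log(1+e^{v-L}),\qquad D_1=\mathbb E\sigma(g(v)),\qquad dF_1=\frac{\sigma(g(v))}{D_1}\,dF,$$

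$$D_2=\mathbb E_{F_1}\sigma(v-L),\qquad p=L+\operatorname{logit}D_2,\qquad t_c=\tfrac L2+\operatorname{logit}D_1+\tfrac12\log(1-D_2).$$

The seller draws the menus $\{(1,t_c)\}$ and $\{(0,t_c),(1,t_c+p)\}$ with equal probability. We claim it is optimal to purchase with probability $\sigma(g(v))$ and, in the second menu, to keep the product with probability $\sigma(v-L)$.

The latter rule is optimal at belief $F_1$. Compute the value functions $u_m$ at that belief. Their average is $\bar u=g-\operatorname{logit}D_1$. Put $u=\log(1-D_1)+\log(1+e^g)$. Then $dF_1/dF=e^{\bar u-u}$ and $\mathbb Ee^{-u}=1$, and the proposed strategy earns $\mathbb Eu$.

Every payoff $b_j$ in menu $m$ satisfies $\mathbb E_F\,e^{b_j-(u_m-\bar u+u)}\le1$. The argument of Lemma 2, with $u_m-\bar u+u$ in place of $u_m$, bounds the payoff from any strategy by $\mathbb Eu$. This proves the claim.

Let $\alpha=\sigma(\frac12\log2)$. Direct substitution gives

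$$D_1=\sqrt\delta+O(\delta),\qquad D_1D_2=\tfrac12\alpha\delta+O(\delta^{3/2}),\qquad t_c=O(\sqrt\delta),\qquad p=\tfrac L2+O(1).$$

Revenue is $D_1t_c+\frac12D_1D_2\,p=\alpha\delta L/8+O(\delta)$, whose ratio to $R^*$ tends to infinity. ∎

## Appendix B

This appendix proves Lemma 3.

**Parts 1 and 2.** Fix $s$, and write $z=\theta+i\varphi$ with $|\varphi|\le\pi$. Every term of $e^{-z/2}Z_s(z)$ has nonnegative real part, and a term with $x_j\in(0,1)$ has positive real part. Using the principal logarithm,

$$\ell(z)=z/2+\operatorname{Log}\big(e^{-z/2}Z_s(z)\big)$$

is therefore an analytic logarithm of $Z_s$ on a neighborhood of the closed strip. It satisfies $\ell(\bar z)=\overline{\ell(z)}$. The interior term bounds $|Z_s(z)|$ below by a multiple of $e^{-|\theta|}$, so $\ell(z)=O(1+|\theta|)$. In particular, $N$ is smooth and grows at most linearly in $\theta$.

Let $\Lambda$ be a primitive of $\ell$. Then

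$$N(\theta,s)=\frac{\Lambda(\theta+i\pi)-\Lambda(\theta-i\pi)}{2\pi i},\qquad N_\theta(\theta,s)=\frac{\operatorname{Im}\ell(\theta+i\pi)}{\pi}\in(0,1).$$

This proves part 1.

For real $y$, put $k(z)=-1/(4\sinh^2((z-y)/2))$. On both boundary lines, $k(\theta\pm i\pi)=\sigma'(\theta-y)$. The only pole of $\Lambda k$ in the strip is at $y$, with residue $-\ell(y)$. Integrate counterclockwise around a long rectangle bounded by these lines. The vertical sides vanish in the limit, leaving

$$-2\pi i\int_{\mathbb R}N(\theta,s)\sigma'(\theta-y)\,d\theta=-2\pi i\,\ell(y).$$

This proves part 2.

**Part 3.** Put

$$c_j=P_je^{\theta x_j-(1-s)t_j},\qquad\Phi(\varphi)=\sum_jc_je^{i\varphi(x_j-1/2)}.$$

Then $N(\theta,s)$ is the mean of $\log|\Phi|$ on $[-\pi,\pi]$. For a bounded function $\beta$ on this interval, let $A_n(\beta)$ be the $n\times n$ matrix with entries

$$A_n(\beta)_{kl}=\frac1{2\pi}\int_{-\pi}^\pi\beta(\varphi)e^{i(k-l)\varphi}\,d\varphi.$$

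*Step 1: $\det A_n(\Phi)$ is a polynomial in $(c_j)$ with nonnegative coefficients.* Write $\operatorname{sinc}a=\sin(\pi a)/(\pi a)$. Multilinearity in the rows gives

$$\det A_n(\Phi)=\sum_{j_1,\dots,j_n}c_{j_1}\cdots c_{j_n}\det\big[\operatorname{sinc}(a_k-l)\big]_{k,l=1}^n,\qquad a_k=k+x_{j_k}-\tfrac12.$$

Because every $x_j$ lies in $[0,1]$, we have $0<a_1\le\dots\le a_n<n+1$. By continuity, it suffices to show that the sinc determinant is positive on the connected set $\{0<a_1<\dots<a_n<n+1\}$. It equals one at $a_k=k$, so it suffices to show that it never vanishes on this set.

Any linear combination of the functions $\operatorname{sinc}(a-l)$, $l=1,\dots,n$, has the form

$$\frac{\sin\pi a}{\prod_{l=1}^n(a-l)}\;W(a),$$

where $W$ is a polynomial of degree at most $n-1$. The first factor, extended by continuity, has no zero in $(0,n+1)$. If the combination vanishes at $n$ distinct points of that interval, then $W=0$. Evaluating the combination at $a=1,\dots,n$ then shows that all its coefficients are zero. Hence the determinant does not vanish.

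*Step 2: $\det A_n(\Phi)\ne0$ and $n^{-1}\log|\det A_n(\Phi)|\to N(\theta,s)$.* This is a case of Szegő's first limit theorem, and we include the standard proof.

The real part of $\Phi$ is bounded away from zero. So for a large constant $C$, the function $\beta=1-\Phi/C$ has $\lambda:=\sup|\beta|<1$. The matrix $A_n(\beta)$ represents $J\beta J$, where $J$ is the orthogonal projection of $L^2[-\pi,\pi]$ onto $n$ consecutive Fourier modes. Its operator norm is at most $\lambda$. Hence $A_n(\Phi)=C(I-A_n(\beta))$ is invertible, and

$$\frac1n\log|\det A_n(\Phi)|=\log C-\operatorname{Re}\sum_{m\ge1}\frac{\operatorname{tr}[A_n(\beta)^m]}{nm}.\tag{15}$$

For any bounded $\chi$ with Fourier coefficients $\hat\chi_k$, the squared Hilbert–Schmidt norms of $J\chi(I-J)$ and $(I-J)\chi J$ equal

$$\sum_k\min(n,|k|)\,|\hat\chi_k|^2=o(n).$$

Therefore

$$A_n(\beta^{m+1})-A_n(\beta^m)A_n(\beta)=J\beta^m(I-J)\beta J$$

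has trace norm $o(n)$. By induction on $m$, so does $A_n(\beta)^m-A_n(\beta^m)$. Thus $n^{-1}\operatorname{tr}[A_n(\beta)^m]$ tends to the mean of $\beta^m$.

The $m$th term of (15) is bounded by $\lambda^m$, so we may pass to the limit term by term. The limit is the mean of $\log C+\log|1-\beta|=\log|\Phi|$.

*Step 3: convexity.* Each $\log c_j$ is affine in $(\theta,s)$. By Steps 1 and 2, $\det A_n(\Phi)$ is a nonzero sum of exponentials of affine functions of $(\theta,s)$, with nonnegative coefficients. Its logarithm is therefore convex. So $N$ is a pointwise limit of convex functions, and is convex. ∎

## References

Boyacı, T., and Y. Akçay. 2018. "Pricing When Customers Have Limited Attention." *Management Science* 64.

Caplin, A., M. Dean, and J. Leahy. 2019. "Rational Inattention, Optimal Consideration Sets, and Stochastic Choice." *Review of Economic Studies* 86.

Chawla, S., J. Hartline, D. Malec, and B. Sivan. 2010. "Multi-parameter Mechanism Design and Sequential Posted Pricing." *STOC*.

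Cifarelli, D. M., and E. Regazzini. 1990. "Distribution Functions of Means of a Dirichlet Process." *Annals of Statistics* 18.

Courty, P., and H. Li. 2000. "Sequential Screening." *Review of Economic Studies* 67.

Feng, Y., J. Hartline, and Y. Li. 2020. "Selling to Non-linear Agents: A Demand-Based Auction." arXiv:2003.00545, revised version.

Hinnosaar, T., and K. Kawai. 2020. "Robust Pricing with Refunds." *RAND Journal of Economics* 51.

Kenyon, R., A. Okounkov, and S. Sheffield. 2006. "Dimers and Amoebae." *Annals of Mathematics* 163.

Li, Y. 2021. "Selling Data to an Agent with Endogenous Information." arXiv:2103.05788.

Lyu, Q. 2024. "Optimal Refund Mechanism with Consumer Learning." arXiv:2404.14927.

Matějka, F., and A. McKay. 2015. "Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model." *American Economic Review* 105.

Matthews, S., and N. Persico. 2007. "Information Acquisition and Refunds for Returns." Working paper.

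Mensch, J. 2022. "Screening Inattentive Buyers." *American Economic Review* 112.

Mensch, J., D. Ravid, and J. Thereze. 2026. "Monopoly, Quality, and Costly Information." arXiv:2202.09985.

Myerson, R. 1981. "Optimal Auction Design." *Mathematics of Operations Research* 6.

Riley, J., and R. Zeckhauser. 1983. "Optimal Selling Strategies: When to Haggle, When to Hold Firm." *Quarterly Journal of Economics* 98.

Samuel-Cahn, E. 1984. "Comparison of Threshold Stop Rules and Maximum for Independent Nonnegative Random Variables." *Annals of Probability* 12.

Schilling, R., R. Song, and Z. Vondraček. 2012. *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter.

Sims, C. 2003. "Implications of Rational Inattention." *Journal of Monetary Economics* 50.

Steiner, J., C. Stewart, and F. Matějka. 2017. "Rational Inattention Dynamics: Inertia and Delay in Decision-Making." *Econometrica* 85.
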